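# Stability and the relaxation gap are undecidable for polynomial state-constrained elliptic control problems in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of discretizations of nonconvex state-constrained elliptic control problems is known under a stability assumption on the optimal value. We prove that this assumption and the absence of a relaxation gap are both undecidable. This holds for one scalar monotone semilinear equation in the unit ball of $\mathbb R^3$, with rational polynomial data, a compact semialgebraic control set and a nonconvex state constraint. The main theorem realizes every lower semicomputable function $V:[0,1]^\ell\to[0,1]$ as the relaxed optimal value of a polynomial family of such problems whose unrelaxed value is 1. For general continuous constraint functions, in dimensions two and three, we prove that the unrelaxed value is not a Borel function of the constraint. Hence no approximation scheme that is Borel in the data converges to it for all constraints.

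## 1 INTRODUCTION

We study optimal control problems for a semilinear elliptic equation. The control takes values in a compact, possibly nonconvex set, and the state must satisfy $g(x,y(x))\le\delta$. Such a problem is called stable if its optimal value is continuous at the given level $\delta$. Casas (1996) proved that a stable problem has the same value as its relaxation and that its finite element discretizations converge. He also proved that at most countably many levels above the feasibility threshold are unstable. Two questions remain. Can one recognize whether a given problem is stable? If it is not, can its value be computed in some other way?

For polynomial optimization in finite dimension both answers are positive, and there are only finitely many unstable levels, by the Tarski–Seidenberg theorem. A scalar monotone elliptic equation has a maximum principle and a compact solution operator, so one might expect the same here. We prove that all three conclusions fail for problems with rational polynomial data in the unit ball of $\mathbb R^3$.

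Our main result, Theorem 3, shows that the relaxed value of a polynomial family can be any lower semicomputable function of the parameters with values in $[0,1]$, while the unrelaxed value is 1. It has three consequences.

- Stability and the absence of a relaxation gap are $\Pi^0_2$-complete within a single one-parameter family. They are therefore strictly harder to decide than the halting problem.
- The relaxed optimal values in $[0,1]$ are exactly the lower semicomputable numbers. Stable problems, in contrast, have computable values.
- A single polynomial problem can have infinitely many unstable levels.

These results concern levels strictly above the feasibility threshold. The constraint $g$ is not convex in $y$, and the degrees of the polynomials are large. We do not settle the polynomial case in dimension two. For continuous $g$, in dimensions two and three, Theorem 4 shows that no scheme that is Borel in $g$ converges to the unrelaxed value for every $g$.

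For ordinary differential equations, gaps are related to abnormal extremals by Palladino and Vinter (2014) and Fusco and Motta (2021). Augier, Korda and Rios-Zertuche (2025a, 2025b) give examples of gaps, sufficient conditions for their absence and numerical bounds on their size, and they list the characterization of gaps as an open question. In our elliptic setting, no algorithmically verifiable characterization exists.

Undecidability is known for systems of differential equations; see Adler (1969), Denef and Lipshitz (1989), Graça, Campagnolo and Buescu (2008), Korda (2026) and the survey by Poonen (2014). Section 3 belongs to this tradition and uses two devices of Richardson (1968). The main difficulty here is that we have only one unknown, one well-posed equation and a constraint containing no derivatives. In Section 4 we let the control degenerate on a line and prescribe the state on several planes through that line. The Taylor coefficients of the state must then satisfy compatibility conditions like those at a corner of a domain; see Grisvard (1985). We show that these conditions can be made to coincide with a prescribed polynomial differential system.

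## 2 THE OPTIMAL CONTROL PROBLEM

Let $\Omega$ be the unit ball of $\mathbb R^n$ and let $B=\{|x|<1/2\}$. We take $n=3$ except in Section 6. Let $\mathcal K$ be a nonempty compact subset of a Euclidean space. The functions $f(x,y,u)$, $L(x,y,u)$ and $g(x,y)$ are continuous, and $f$ is nonincreasing and locally Lipschitz in $y$, uniformly in $(x,u)$.

A relaxed control $r$ assigns measurably to each $x\in\Omega$ a probability measure on $\mathcal K$. We write $\mathcal R$ for the set of relaxed controls. The ordinary controls, whose values are Dirac measures, form the subset $\mathcal U$. The state $y_r\in H^2(\Omega)\cap H^1_0(\Omega)$ solves

$$-\Delta y=f_R(x,y,r):=\int_{\mathcal K}f(x,y(x),u)\,r(x)(du).\tag{1}$$

We put

$$J(r)=\int_\Omega\int_{\mathcal K}L(x,y_r(x),u)\,r(x)(du)\,dx,\qquad G(r)=\max_{x\in\bar\Omega}g(x,y_r(x)),$$

and consider the problems

$$(P_\delta)\quad\text{minimize }J(u),\quad u\in\mathcal U,\quad G(u)\le\delta,$$

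$$(RP_\delta)\quad\text{minimize }J(r),\quad r\in\mathcal R,\quad G(r)\le\delta.$$

In the weak* topology, $\mathcal R$ is compact and metrizable, $\mathcal U$ is dense, and $J$ and $G$ are continuous; see Warga (1972) and Casas (1996). The feasibility threshold is $\delta_0=\min_{\mathcal R}G$. For $\delta>\delta_0$ let

$$v(\delta)=\min(RP_\delta),\qquad v^-(\delta)=\inf\{J(r):G(r)<\delta\}.$$

By compactness $v$ is right continuous, and $v^-$ is its left limit. By density,

$$v(\delta)=\lim_{\delta'\searrow\delta}\inf(P_{\delta'})\le\inf(P_\delta)\le\lim_{\delta'\nearrow\delta}\inf(P_{\delta'})=v^-(\delta).\tag{2}$$

**Definition 1** Problem $(P_\delta)$ is *stable* if both inequalities in (2) are equalities. It has a *relaxation gap* if the first one is strict.

**Definition 2** A *polynomial family* consists of polynomials $f(s;x,y,u)$, $L(s;x,y,u)$, $g(x,y)$ with rational coefficients and a compact set $\mathcal K$ that is semialgebraic over $\mathbb Q$, such that the assumptions above hold for every $s\in[0,1]^\ell$. For $\ell=0$ we speak of a *polynomial problem*.

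Here "semialgebraic over $\mathbb Q$" means defined by a Boolean combination of polynomial inequalities with rational coefficients. We use effective quantifier elimination for such sets; see Basu, Pollack and Roy (2006). A superscript $s$ indicates the parameter.

A subset of a Euclidean space is *effectively closed* if its complement is the union of a computably enumerable family of open balls with rational centers and radii. A function $V:[0,1]^\ell\to[0,1]$ is *lower semicomputable* if $\{(s,a):V(s)\le a\le1\}$ is effectively closed. For $\ell=0$ this says that the number $V$ is the limit of a computable nondecreasing sequence of rationals.

We begin with what can be computed. Bracketing the value by an enlarged and a tightened constraint is the idea behind (2), and it is also used by Augier, Korda and Rios-Zertuche (2025b).

**Theorem 1** *(i) Given a polynomial family and $j\in\mathbb N$, one can compute a finite set $\mathcal A_j$ of rational points within Hausdorff distance $2^{-j}$ of the compact set*

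$$\mathcal A=\{(s,G^s(r),J^s(r)):s\in[0,1]^\ell,\ r\in\mathcal R\}.$$

*(ii) Given a polynomial problem and a rational $\delta>\delta_0$, one can compute lower bounds converging to $v(\delta)$ and upper bounds converging to $v^-(\delta)$. In particular, if $(P_\delta)$ is stable, its value can be computed to any guaranteed accuracy.*

*Proof.* For $w\in C(\bar\Omega)$ put $\varrho=w-(-\Delta)^{-1}f_R(\cdot,w,r)$. The function $q=w-y_r-\varrho$ vanishes on $\partial\Omega$ and solves $-\Delta q+cq=-c\varrho$ for some bounded $c\ge0$. The maximum principle gives

$$\|w-y_r\|_\infty\le2\,\|w-(-\Delta)^{-1}f_R(\cdot,w,r)\|_\infty.\tag{3}$$

Taking $w=0$ gives a computable bound for all states. The Green function of the ball is $O(|x-x'|^{-1})$ and its gradient is $O(|x-x'|^{-2})$, so the states also have a computable Lipschitz constant. By (3), $y^s_r$, $G^s(r)$ and $J^s(r)$ are Lipschitz in $s$, uniformly in $r$. All constants in this proof are computable.

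Partition $\Omega$ by a grid of size $h$ and compute a finite $h$-dense set of algebraic points of $\mathcal K$. Given $r$, average it over each cell, move its mass to nearest points of this finite set, and round the weights with total error at most $h$. The result $r_h$ belongs to a finite list that is independent of $r$, and

$$\Big|\int_\Omega\int_{\mathcal K}\phi\,d(r-r_h)\,dx\Big|\le Ch\,(\|\phi\|_\infty+\operatorname{Lip}\phi).$$

Cut off the Green function at $|x-x'|\sim h^{1/4}$. The regular part has Lipschitz constant $O(h^{-1/2})$, and the singular part has integral $O(h^{1/2})$. Hence (3), applied to $r_h$ with $w=y_r$, gives $\|y_r-y_{r_h}\|_\infty\le Ch^{1/2}$. The errors in $G$ and $J$ are of the same order.

For rational $s$, the state of $r_h$ is computed by enumerating rational polynomials $w$ until the right side of (3), evaluated by quadrature, is small enough. A grid in $s$ completes the proof of (i).

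For (ii), use the bounds

$$\min\{J:(G,J)\in\mathcal A_j,\ G\le\delta+2^{-j}\}-2^{-j},\qquad \min\{J:(G,J)\in\mathcal A_j,\ G<\delta-2^{-j}\}+2^{-j}.$$

The second is finite for large $j$. □

**Remark 1** The proof applies to any Lipschitz integrand $L$ that can be evaluated to arbitrary accuracy, once a Lipschitz constant is supplied.

## 3 A UNIVERSAL DIFFERENTIAL SYSTEM

We now describe an effectively closed set by differential equations on a bounded interval. We use the Davis–Putnam–Robinson–Matiyasevich theorem: every computably enumerable set of integer vectors is a projection of the set of integer zeros of an integer polynomial; see Matiyasevich (1993).

**Lemma 1** *Let $S\subset[0,1]^\ell\times[0,1]$ be effectively closed. There is a finite system of equations for $w_1(t),\dots,w_m(t)$, each of the form*

$$\alpha(s,t)+\sum_{i=1}^m\big(\alpha_iw_i+\beta_iw_i^2+\gamma_iw_i''\big)=0,\tag{4}$$

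*where $\alpha$ is a rational polynomial and $\alpha_i,\beta_i,\gamma_i\in\mathbb Q$, with the following properties.*

*(a) If $s\in[0,1]^\ell$ and $w$ is a $C^2$ solution on $(-1/2,1/2)$, then $(s,\pi w_1(0))\in S$.*

*(b) For each $(s,a)\in S$ there is a $C^\infty$ solution on $[-1,1]$ with $\pi w_1(0)=a$. Its derivatives of each order are bounded uniformly in $(s,a)$.*

*Proof.* Write $b=(s,a)$. Let $\mathcal W$ be the set of $(q,j)\in\mathbb Z\times\mathbb Z^{\ell+1}$, $q\ge1$, such that the closed ball with center $j/q$ and radius $2/q$ misses $S$. By compactness of these balls, $\mathcal W$ is computably enumerable. Let $D_0(\xi)$, where $\xi=(q,j,\dots)\in\mathbb R^{n_1}$, be an integer polynomial whose integer zeros project onto $\mathcal W$. Put

$$Q(\xi,b)=|qb-j|^2+4D_0(\xi)^2.$$

If $b\in S$, then $Q\ge4$ at all integer points. If $b\in\mathbb R^{\ell+1}\setminus S$, Dirichlet's approximation theorem gives pairs $(q,j)$ with $|qb-j|<1$ and $q$ arbitrarily large. For large $q$ they belong to $\mathcal W$, so $Q<1$ at some integer point.

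Choose a rational polynomial $R$ such that $R(\xi)\ge|\nabla_\xi Q(\xi',b)|^2$ whenever $|\xi'-\xi|_\infty\le1/2$ and $b\in[0,1]^{\ell+1}$. Following Richardson (1968), set

$$\Phi(\xi,b)=Q(\xi,b)+R(\xi)\sum_i\sin^2(\pi\xi_i)-2.$$

For $b\in S$ and $\vartheta=R(\xi)^{1/2}\operatorname{dist}(\xi,\mathbb Z^{n_1})$, we have $\Phi\ge2-\vartheta+4\vartheta^2\ge1$. For $b\notin S$, the function $\Phi(\cdot,b)$ is negative on a nonempty open set.

Richardson's second device is a dense curve. We use $\xi_i(\tau)=\tau\sin(\tau^{2i+1})$, $\tau\ge0$. To check density, fix $\xi^*$ and a large $\tau_0$. Successively choose $\tau_i\in[\tau_{i-1},\tau_{i-1}+2\pi\tau_0^{-2i}]$ with $\xi_i(\tau_i)=\xi_i^*$. Since $\tau_{n_1}-\tau_i=O(\tau_0^{-2i-2})$ and $\xi_i'=O(\tau_0^{2i+1})$, we get $\xi(\tau_{n_1})=\xi^*+O(1/\tau_0)$. Consequently

$$b\in S\iff\Phi(\xi(\tau),b)\ge0\ \text{ for all }\tau\ge0.\tag{5}$$

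Let $Z(\tau)$ consist of $\tau$ and the sines and cosines of all $\tau^{2i+1}$ and $\pi\xi_i(\tau)$. Then $Z'=X(Z,\pi)$, $Z(0)=Z_0$ and $\Phi(\xi(\tau),b)=\Psi(Z(\tau),b)$, where $X$ and $\Psi$ are rational polynomial maps and $Z_0$ is rational. Let the integer $e$ exceed their degrees. Consider the following polynomial system for functions $a,\varpi,A,w_1,\varphi,W,\omega$ of $t$:

$$a'=\varpi'=0,\quad(1+16t^2)A'=16,\quad A(0)=0,\quad A(1/4)=\varpi,\quad\varpi w_1=a,$$

$$(1-2t)^2\varphi'=-\varphi,\quad\varphi(0)=1,$$

$$\varphi^e\big((1-2t)^2W'+W\big)=\varphi^{e+1}X(W/\varphi,\varpi),\quad W(0)=Z_0,$$

$$\varphi^e\omega^2=\varphi^{e+2}\Psi(W/\varphi,s,a).$$

The first line forces $\varpi=\pi$. Put $\tau=t/(1-2t)$. On $[0,1/2)$, uniqueness gives $\varphi=\exp(-\tau)$ and $W=\varphi Z(\tau)$. The last equation and (5) then give $(s,a)\in S$.

Conversely, let $(s,a)\in S$. Use these formulas and $\omega=\varphi\sqrt\Phi$ for $t<1/2$, and set $\varphi$, $W$ and $\omega$ equal to zero for $t\ge1/2$. Since $\Phi\ge1$, every $\tau$-derivative of $Z$ and $\sqrt\Phi$ grows at most polynomially, uniformly in $(s,a)$. Also $d/dt=(1+2\tau)^2d/d\tau$. The solution is therefore smooth on $[-1,1]$, with uniform bounds.

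It remains to reach the form (4). Replace each point condition $\chi(t_0)=c$ by $\chi-c=(t-t_0)\tilde\chi$, with a new unknown $\tilde\chi$. Eliminate first derivatives by $2\chi'=(t\chi)''-t\chi''$. Then introduce unknowns for $t$, the components of $s$ and all intermediate expressions, and write products by means of $2\chi_1\chi_2=(\chi_1+\chi_2)^2-\chi_1^2-\chi_2^2$. These operations preserve (a) and (b). □

## 4 THE STATE EQUATION NEAR A LINE

In this section we place the whole system (4) inside one scalar elliptic equation. Write

$$x=(x_1,x_2,t),\qquad z=x_1+\mathrm ix_2,\qquad\rho=|z|,\qquad\Delta=4\partial_z\partial_{\bar z}+\partial_t^2.$$

The *axis* is the line $\rho=0$. Degrees refer to $(z,\bar z)$ unless stated otherwise. A *harmonic jet of order $j$* is a real-valued expression $H=\sum_{p+q\le j}H_{pq}(t)z^p\bar z^q$, with $H_{pq}\in C^{j-p-q}$, such that

$$4(p+1)(q+1)H_{p+1,q+1}+H_{pq}''=0\qquad(p+q\le j-2).\tag{6}$$

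**Lemma 2** *Let $w$ be continuous near an open segment of the axis. Suppose that its distributional Laplacian is a function satisfying $|\Delta w|\le C\rho^j$ locally. Then $w=H+O(\rho^{j+1})$ locally uniformly along the segment, for a unique harmonic jet $H$ of order $j$.*

*Proof.* Uniqueness is clear, so we may work locally. The assertion holds for harmonic functions. It therefore suffices to treat $w=E*\phi$, where $E$ is the Newton kernel, $\phi$ has compact support and $|\phi|\le C\rho^j$.

For $x^t=(0,0,t)$ we have $\rho(x')\le|x^t-x'|$. Hence, for every multi-index $\beta$ with $|\beta|\le j+1$,

$$|\partial^\beta E(x^t-x')\phi(x')|\le C|x^t-x'|^{j-1-|\beta|}\le C'|x^t-x'|^{-2}$$

on the support of $\phi$. The integrals $w_\beta(t)=\int\partial^\beta E(x^t-x')\phi(x')\,dx'$ are continuous by uniform integrability. Fubini's theorem gives $w_\beta'=w_{\beta+e_3}$ for $|\beta|\le j$. Since $E$ is harmonic away from zero,

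$$H=\sum_{\beta_3=0,\ |\beta|\le j}w_\beta(t)\,x^\beta/\beta!$$

is a harmonic jet.

Let $x=(x_1,x_2,t)$ and $\rho=\rho(x)$. Where $|x'-x^t|>2\rho$, the Taylor remainder of $E$ is at most $C\rho^{j+1}|x'-x^t|^{-j-2}$. This region contributes $O(\rho^{j+1})$ to $w-H$. The remaining ball contributes $O(\rho^{j+2})$ to $w$ and to each term of $H$. □

Fix $S$ and the system of Lemma 1. Introduce unknowns $c_\nu$, $1\le\nu<2^{m+1}$, and make the substitutions

$$w_i\to c_{2^i},\qquad w_i''\to c_{2^i}'',\qquad w_i^2\to\sum_{\nu+\nu'=2^{i+1}}c_\nu c_{\nu'}.$$

Append the equations $c_\nu=0$ for $\nu\notin\{2,4,\dots,2^m\}$. The only way to write $2^{i+1}$ as a sum of two powers of two is $2^i+2^i$, so the new system is equivalent to (4). Denote it by $\mathcal E_j(c)=0$, $1\le j\le j_0$. Its solutions have $c_1=0$ and $c_2=w_1$.

Choose an even integer $N>2j_0$ and put $D=2^{m+1}N+2$. Then choose a multiple $k$ of $2N$ such that

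$$d:=k-2-D\ge(2D+2)N.$$

Let $\sigma=\operatorname{Im}z^N$. The set $\Sigma=\{\sigma=0\}$ is a union of $N$ planes through the axis. On $\Sigma$ we have $z^k=\bar z^k=\rho^k$, and $\zeta=z/\bar z$ ranges over all $N$-th roots of unity.

For a real function $c$ define the formal series

$$Y_\nu[c]=\operatorname{Im}z^{\nu N}\sum_{l\ge0}\frac{(-1)^l(\nu N)!}{4^l\,l!\,(\nu N+l)!}\,c^{(2l)}(t)\rho^{2l}.$$

Its truncations are harmonic jets. They contain only even degrees and are odd under reflection in each plane of $\Sigma$.

Conversely, suppose that the homogeneous parts of degree less than $j$ of a harmonic jet $H$ of order $j$ vanish on $\Sigma$. Then, up to degree $j$,

$$H=\sum_{0<\nu N<j}Y_\nu[c_\nu]+\operatorname{Re}\big(\gamma(t)z^j\big)\tag{7}$$

with real $c_\nu$ and complex $\gamma$. This follows by induction on the degree. After the terms already found have been subtracted, (6) shows that the lowest remaining term is $\operatorname{Re}(\gamma z^p)$. If such a term is nonzero and vanishes on $\Sigma$, then $p$ is a positive multiple of $N$ and the term is a real multiple of $\operatorname{Im}z^p$.

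We also need an approximate right inverse of $\Delta$. With $(b)_l=b(b+1)\cdots(b+l-1)$, define the linear operator

$$T\big(\phi(t)z^p\bar z^q\big)=\sum_{l\ge0,\ p+q+2l+2\le k}\frac{(-1)^l\phi^{(2l)}(t)\,z^{p+l+1}\bar z^{q+l+1}}{4^{l+1}(p+1)_{l+1}(q+1)_{l+1}}.$$

It commutes with complex conjugation and with the reflections in the planes of $\Sigma$. If $H$ is a polynomial in $z,\bar z$ with only even degrees and sufficiently smooth coefficients, the Laplacian of this sum telescopes and gives

$$\Delta TH=H+O(\rho^k).\tag{8}$$

The next lemma is the key step. It lets us read one selected coefficient of $H$ on $\Sigma$, with no contribution from the other coefficients.

**Lemma 3** *Let $1\le j\le j_0$ and let $\mu\in[0,D-2]$ be even. There are homogeneous polynomials $P,P^*\in\mathbb Q[z,\bar z]$ of even degrees at least $d$ such that, on $\Sigma$,*

$$T(PH)=H_{\mu0}\,\zeta^j\rho^k,\qquad T(P^*H)=\Big(H_{\mu+1,1}+\frac{H_{\mu0}''}{4(k-1)}\Big)\zeta^j\rho^k\tag{9}$$

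*for every polynomial $H=\sum H_{pq}(t)z^p\bar z^q$ with only even degrees and $C^D$ coefficients.*

*Proof.* Take $\epsilon=0$ for the first identity and $\epsilon=1$ for the second. Put $n_0=k-2-\mu-2\epsilon\ge d$ and $b_0=\mu+\epsilon+1$. We seek the polynomial in the form $\sum_bP_bz^b\bar z^{n_0-b}$, where $0\le b\le n_0$ and $b\equiv j-b_0\pmod N$.

On $\Sigma$ we have $z=\zeta\bar z$ and $\zeta^N=1$. The left side of the required identity is therefore

$$\sum_{p+q+2l\le\mu+2\epsilon}\frac{(-1)^l}{4^{l+1}}H_{pq}^{(2l)}\,\zeta^{j-b_0+p+l+1}\,\bar z^{\,n_0+p+q+2l+2}\sum_bP_bR_{pql}(b),$$

where

$$R_{pql}(b)=\frac1{(b+p+1)_{l+1}(n_0-b+q+1)_{l+1}}.$$

These rational functions vanish at infinity. Their poles are simple and lie in

$$\{-D-1,\dots,-1\}\cup\{n_0+1,\dots,n_0+D+1\}.$$

A rational function with these properties is determined by its values at any $2D+2$ other points. By the choice of $d$, at least that many indices $b$ are available. Hence we can choose rational numbers $P_b$ such that

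$$\sum_bP_bR(b)=4k\operatorname*{Res}_{b=-b_0}R(b)$$

for every such function $R$.

The function $R_{pql}$ has a pole at $-b_0$ only if $p\le\mu+\epsilon\le p+l$. Recall also that $p+q$ is even. For $\epsilon=0$ the only remaining index is $(p,q,l)=(\mu,0,0)$, with residue $1/k$. For $\epsilon=1$ the remaining indices are $(\mu+1,1,0)$ and $(\mu,0,1)$, with residues $1/k$ and $-1/(k(k-1))$. In all three cases the monomial is $\zeta^j\bar z^k=\zeta^j\rho^k$. This proves (9). □

We can now construct the nonlinearity.

**Theorem 2** *Let $S\subset[0,1]^{\ell+1}$ be effectively closed, and let $N,k,d$ be as above. There is a rational polynomial $F(s;x,\eta)$, cubic in $\eta$, whose monomials all have degree at least $d$ in $(x_1,x_2)$. For $s\in[0,1]^\ell$ and $x\in\bar\Omega$ it is nondecreasing in $\eta$ and satisfies $|F(s;x,-1)|\le3/4$. Moreover, the following hold.*

*(a) Suppose that $\eta\in C(\bar B)\cap H^2(B)$ vanishes on $\Sigma\cap B$ and satisfies*

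$$|\Delta\eta-F(s;x,\eta)|\le C\rho^k\tag{10}$$

*almost everywhere in $B$. Then there is a number $a$ with $(s,a)\in S$ and*

$$\eta(x)=\frac a\pi\operatorname{Im}z^{2N}+o(|x|^{2N})\qquad(x\to0).\tag{11}$$

*(b) For each $(s,a)\in S$ there is $\eta\in C^\infty(\bar\Omega)$ satisfying (10) in $\Omega$, (11), and $|\eta|\le C\rho|\sigma|$. The constants, and the bounds for the derivatives of $\eta$ of each order, are uniform in $(s,a)$.*

*Proof.* Let $Y=\sum Y_\nu[c_\nu]$, truncated at a degree at least $D$. For $\nu N\le D-2$ its coefficients satisfy

$$Y_{\nu N,0}=\frac{c_\nu}{2\mathrm i},\qquad(Y^2)_{\nu N,0}=-\frac14\sum_{\nu'+\nu''=\nu}c_{\nu'}c_{\nu''},$$

$$Y_{\nu N+1,1}+\frac{Y_{\nu N,0}''}{4(k-1)}=\frac1{8\mathrm i}\Big(\frac1{k-1}-\frac1{\nu N+1}\Big)c_\nu''.$$

The factor in front of $c_\nu''$ is nonzero. Thus Lemma 3, applied with $H=\alpha(s,t)$, $Y$ and $Y^2$, produces every term of $\mathcal E_j(c)\zeta^j\rho^k$, up to a nonzero factor in $\mathbb Q(\mathrm i)$. We combine these terms, sum over $j$ and take real parts. This gives a rational polynomial $F^0=A_0+A_1\eta+A_2\eta^2$, independent of $c$, such that

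$$T\big(F^0(s;x,Y)\big)=\rho^k\sum_j\mathcal E_j(c)\operatorname{Re}\zeta^j\qquad\text{on }\Sigma.$$

The coefficients $A_i(s;x)$ contain only even degrees, all at least $d$. Put

$$F=\varepsilon\big(F^0+\Lambda\rho^d(\eta+\eta^3)\big).$$

Since $|A_i|\le C\rho^d$, a large integer $\Lambda$ makes $F$ nondecreasing in $\eta$. A small rational $\varepsilon>0$ then gives the bound at $\eta=-1$.

The function $T(\rho^d(Y+Y^3))$ is odd under each reflection, so it vanishes on $\Sigma$. Writing $F(Y)$ for $F(s;x,Y)$, we obtain

$$TF(Y)=\varepsilon\rho^k\sum_{j=1}^{j_0}\mathcal E_j(c)\operatorname{Re}\zeta^j\qquad\text{on }\Sigma.\tag{12}$$

We prove (a). Since $\Delta\eta=O(\rho^d)$, Lemma 2 gives a harmonic jet of order $d$ for $\eta$ on $|t|<1/2$. Each of its homogeneous parts vanishes on $\Sigma$, because $\eta$ does. By (7), its part of degree at most $D$ is a truncation $Y$ of a sum $\sum Y_\nu[c_\nu]$, and $\eta=Y+O(\rho^{D+2})$. Therefore $F(\eta)-F(Y)=O(\rho^k)$.

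The coefficients of $Y$ belong to $C^{d-D}\subset C^{D+2}$, and $TF(Y)$ involves at most $D$ of their derivatives. Thus $TF(Y)$ is $C^2$, and (8) and (10) give

$$\Delta\big(\eta-TF(Y)\big)=O(\rho^k).$$

By Lemma 2 again, $\eta-TF(Y)=H+O(\rho^{k+1})$ for a harmonic jet $H$ of order $k$. By (12), the parts of $H$ of degree less than $k$ vanish on $\Sigma$. Now (7) and comparison in degree $k$ give

$$\operatorname{Re}\gamma(t)+\varepsilon\sum_{j=1}^{j_0}\mathcal E_j(c)(t)\operatorname{Re}\zeta^j=0\qquad\text{whenever }\zeta^N=1.$$

Since $j_0<N/2$, the functions $1,\operatorname{Re}\zeta,\dots,\operatorname{Re}\zeta^{j_0}$ are linearly independent on the $N$-th roots of unity. Hence all $\mathcal E_j(c)$ vanish. Lemma 1 gives $(s,\pi c_2(0))\in S$, and $c_1=0$ gives (11).

For (b), take the smooth solution $c$ supplied by Lemma 1. Let $Y$ be $\sum Y_\nu[c_\nu]$ truncated at degree $k$, and put $\eta=Y+TF(Y)$. We have $\Delta Y=O(\rho^k)$ and $\eta-Y=O(\rho^{d+2})$. It follows that $F(\eta)-F(Y)=O(\rho^{2d+2})=O(\rho^k)$. Together with (8) this proves (10), and (11) is immediate.

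By (12), $\eta$ vanishes on $\Sigma$. As a polynomial in $(x_1,x_2)$ it is therefore divisible by $\sigma$, which is a product of $N$ distinct linear forms. Since $\eta=O(\rho^{2N})$, the quotient is $O(\rho)$. Uniformity follows from Lemma 1. □

## 5 UNDECIDABILITY OF THE STABILITY CONDITION

We first construct a family whose cost integrand is semialgebraic.

**Lemma 4** *Let $S\subset[0,1]^{\ell+1}$ be effectively closed and let $\mathcal K=\{-1,1\}$. There are rational polynomials $f$ and $g$, with $f$ cubic and nonincreasing in $y$, and a $C^2$ integrand $L_0$ that is semialgebraic over $\mathbb Q$, with $f$ and $L_0$ affine in $u$, such that for every $s\in[0,1]^\ell$:*

*(a) $\delta_0^s<0$;*

*(b) $J^s(u)=1$ for every $u\in\mathcal U$ with $G^s(u)\le0$;*

*(c) $\{J^s(r):r\in\mathcal R,\ G^s(r)\le0\}=\{1\}\cup\{a:(s,a)\in S\}$.*

*Proof.* With $F$ from Theorem 2 and a large integer $M$, define

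$$f(s;x,y,u)=-F(s;x,y-1)+M\rho^ku,$$

$$g(x,y)=(y-1)^2\Big[e(x,y)\big((y-1)^2+\rho^2\sigma^2\big)-\frac{\sigma^2}{100}\Big],\qquad e(x,y)=y-\frac14-|x|^2.$$

A relaxed control acts through its mean $\bar u$, which can be any measurable function with values in $[-1,1]$. In this proof, "feasible" refers to the level $\delta=0$.

*Step 1. The feasible states.* Let $y^0$ be the state for $\bar u=0$. It does not depend on $M$, and it is smooth in $\Omega$ with interior bounds uniform in $s$. The maximum principle gives $|y^0|\le\frac34\cdot\frac16=\frac18$. Thus $e(x,y^0)\le-1/8$ and $\max g(x,y^0)<0$. This proves (a).

For $x\in B$ and $2/3\le y\le3/4$, the bracket in $g$ is at least $1/96-1/100>0$. A feasible state therefore satisfies either $y<2/3$ throughout $B$ or $y>3/4$ throughout $B$. We call these states *low* and *high*, respectively.

For a high state we have $e>1/4$ in $B$. Hence $g\ge(y-1)^4/4$ at the points of $B$ where $\sigma=0$ or $\rho\ge1/5$, and so $y=1$ at these points. This has two consequences. First, Theorem 2(a) applies to $\eta=y-1$, so (11) holds with $(s,a)\in S$. Second,

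$$M\rho^k\bar u=F(s;x,0)\qquad\text{a.e. in }B\cap\{\rho>1/5\}.$$

For large $M$ this forces $|\bar u|<1$ on that set. Thus every feasible ordinary control has a low state.

*Step 2. Every $(s,a)\in S$ comes from a high state.* Take $\eta$ from Theorem 2(b). Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|x|\le0.92$ and to 0 for $|x|\ge0.94$. Put

$$\tilde y=\chi(1+\eta)+(1-\chi)y^0.$$

Call $\Delta y-F(s;x,y-1)$ the residual of $y$. Expand the residual of $\tilde y$ in $(x_1,x_2)$ along the axis. Its Taylor coefficients of degree less than $k$ are supported in $I=\{0.92\le|t|\le0.94\}$.

We remove them in increasing order of degree. If the lowest term $R_j$ has degree $j<k$, add a homogeneous polynomial of degree $j+2$ whose Laplacian in $(x_1,x_2)$ is $-R_j$, with coefficients supported in $I$. All other changes in the residual are $O(\rho^{j+2})$ and are supported where $t\in I$. After finitely many steps we have a correction $\kappa=O(\rho^2)$, supported where $t\in I$, such that the residual of $\tilde y+\kappa$ vanishes to order $k$ on the axis.

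Let $\psi(\rho)$ be a smooth cutoff with values in $[0,1]$, equal to 1 near zero and to 0 for $\rho\ge\rho_0$. Set

$$y=\chi(1+\psi\eta)+(1-\chi)y^0+\psi\kappa.$$

For small $\rho_0$, independent of $(s,a)$, we have $y=y^0$ for $|x|\ge0.95$. We also have $g(x,y(x))\le0$ everywhere:

- If $|x|<0.92$ and $\rho\ge\rho_0$, then $y=1$.
- If $|x|<0.92$ and $\rho<\rho_0$, then $|y-1|\le C\rho_0|\sigma|$ and $e\le1$. The bracket in $g$ is at most $\sigma^2((C^2+1)\rho_0^2-1/100)\le0$.
- If $|x|\ge0.92$, then $y\le1+C\rho_0<1/4+0.92^2$, so $e<0$.

The residual of $y$ is bounded in absolute value by $M_0\rho^k$, where $M_0$ does not depend on $(s,a)$ or $M$. For $M\ge M_0$, the function $y$ is therefore the state of a relaxed control. It is high, and $y-1$ satisfies (11). We now fix $M$.

*Step 3. The cost.* Let $\theta_1$ be a $C^4$ piecewise polynomial with rational data, equal to 1 near zero and to 0 on $[1/9,\infty)$. Put

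$$p(x)=\theta_1(|x|^2)\,\frac{\operatorname{Im}z^{2N}}{|x|^{4N+1}}.$$

The quotient is harmonic away from zero. Hence $\Delta p$, computed for $x\ne0$, extends to a $C^2$ function $\tilde p$ that vanishes near zero. Green's formula gives

$$\gamma_0:=\int\tilde p\,\operatorname{Im}z^{2N}\,dx=(4N+1)\int_{|x|=1}(\operatorname{Im}z^{2N})^2\,dS,$$

which is a positive rational multiple of $\pi$.

Let $y$ be a high feasible state and let $\eta=y-1$. For $0<\lambda<1$ put $p_\lambda(x)=\lambda^{-2N-1}p(x/\lambda)$. Since $p-p_\lambda\in C_c^2(B\setminus\{0\})$, integration by parts gives

$$\int(\eta\tilde p-p\Delta\eta)\,dx=\int\lambda^{-2N}\eta(\lambda x)\tilde p(x)\,dx-\int p_\lambda\Delta\eta\,dx.$$

Let $\lambda\to0$. By (11) and $\Delta\eta=O(\rho^d)$, the right side tends to $\gamma_0a/\pi$.

Choose $C^2$ piecewise polynomials $\theta(x)$ and $\beta(y)$ with rational data. We require $\theta$ to be supported in $B$ with integral 1, and we require $\beta=0$ for $y\le2/3$ and $\beta=1$ for $y\ge3/4$. Define

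$$L_0=\beta(y)\frac\pi{\gamma_0}\big((y-1)\tilde p(x)+p(x)f(s;x,y,u)\big)+(1-\beta(y))\theta(x).$$

This function is semialgebraic over $\mathbb Q$ and affine in $u$. It is $C^2$, including at $x=0$, because $f$ vanishes there to order at least $d\ge2N+4$. The cost of a low state is 1, and the cost of a high state is the number $a$ in (11). Steps 1 and 2 now give (b) and (c). □

The main result follows.

**Theorem 3** *Let $V:[0,1]^\ell\to[0,1]$ be lower semicomputable. There is a polynomial family in the unit ball of $\mathbb R^3$, with $f$ cubic in $y$ and affine in the control, such that for every $s\in[0,1]^\ell$*

$$\delta_0^s<0,\qquad\inf(P^s_\delta)=1\quad(\delta_0^s<\delta\le0),\qquad\min(RP^s_0)=V(s).$$

*In particular, three statements are equivalent: $(P_0^s)$ is stable; $(P_0^s)$ has no relaxation gap; $V(s)=1$.*

*Proof.* Apply Lemma 4 to $S=\{(s,a):V(s)\le a\le1\}$. It only remains to replace $L_0$ by a polynomial.

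Let the integer $M_1$ bound all states. Write $\xi=(s,x,y,u)$ for the points of the compact convex set

$$X=[0,1]^\ell\times\bar\Omega\times[-M_1,M_1]\times[-1,1].$$

The set $\mathcal K'=\{(\xi',L_0(\xi'),\nabla L_0(\xi')):\xi'\in X\}$ is compact and semialgebraic over $\mathbb Q$. Take $\mathcal K=\{-1,1\}\times\mathcal K'$, with additional control variables $(\xi',l_0,l_1)$. Keep $f$ and $g$, and put

$$L=l_0+l_1\cdot(\xi-\xi')+C|\xi-\xi'|^2.$$

For a large integer $C$, Taylor's formula gives $L\ge L_0(\xi)$, with equality when $\xi'=\xi$. The additional variables do not affect the state, and the choice $\xi'=(s,x,y(x),u)$ is available for both ordinary and relaxed controls. Thus all optimal values are unchanged, at every level $\delta$. □

Recall that a set is $\Pi_2^0$ if membership in it has the form "for every $i$ there is $j$ such that a decidable relation holds". It is $\Pi_2^0$-complete if, in addition, every $\Pi_2^0$ set is computably many-one reducible to it. Let $(\varphi_e)_{e\ge1}$ be a standard enumeration of the partial computable functions, and let $W_e$ be the domain of $\varphi_e$. The set $\{e:W_e\text{ is infinite}\}$ is $\Pi_2^0$-complete; see Soare (1987).

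**Corollary 1** *There is a one-parameter polynomial family in the unit ball of $\mathbb R^3$, with $\delta_0^s<0$, for which the set of rational $s$ such that $(P_0^s)$ is stable is $\Pi^0_2$-complete. The same set describes the members without a relaxation gap. Neither this set nor its complement is computably enumerable.*

*Proof.* Put $V(0)=0$ and $V(1/e)=1-2^{-\#W_e}$, where $2^{-\infty}=0$, and put $V=1$ elsewhere. Enumerating the sets $W_e$ shows that $V$ is lower semicomputable. In the family of Theorem 3, $(P_0^{1/e})$ is stable exactly when $W_e$ is infinite. On the other hand, stability means that the bounds in Theorem 1(ii) come arbitrarily close to each other, which is a $\Pi_2^0$ condition. □

Thus any sound sufficient condition for stability that can be certified by a finite computation misses some stable member of this family. The same holds for sufficient conditions for a gap.

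**Corollary 2** *A number in $[0,1]$ equals $\min(RP_\delta)$ for some polynomial problem in the unit ball of $\mathbb R^3$ and some rational $\delta>\delta_0$ if and only if it is lower semicomputable.*

*Proof.* Combine Theorem 1(ii) with Theorem 3 for $\ell=0$. □

For example, the value can be the noncomputable number $\sum_{e\in W_e}2^{-e}$. For that single problem, no computable sequence of approximations to the relaxed value has a computable error bound tending to zero.

The countable exceptional set of Casas (1996) cannot be replaced by a finite one, even for polynomial data.

**Corollary 3** *There is a polynomial problem in the unit ball of $\mathbb R^3$ with infinitely many unstable levels $\delta>\delta_0$.*

*Proof.* Let $a_j=1-2^{-j}$, $b_j=(a_j+a_{j+1})/2$ and $A=\{a_j:j\ge1\}\cup\{1\}$. Choose computably pairwise disjoint rational open intervals $I_e\ni1/e$, and rational open intervals $U_j$ with $U_j\cap A=\{a_j\}$. Whenever $\varphi_e(j)$ is defined, remove from $[0,1]^2\times A$ the box

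$$\big(-1,2^{-\varphi_e(j)}\big)\times I_e\times U_j.$$

The remaining set $S$ is effectively closed. Consider the two-parameter family given by Lemma 4, and let the integer $C$ be a Lipschitz constant of $G^s(r)$ and $J^s(r)$ in $s$.

The set $\mathcal A$ of this family misses $\{G\le0,\ J=b_j\}$. By Theorem 1(i) and Remark 1, we can compute from $j$ a rational $\varepsilon_j>0$ such that $\mathcal A$ also misses $\{G\le\varepsilon_j,\ J=b_j\}$. These numbers serve for all parameters at once. We may therefore choose $e$ such that $\varphi_e$ is total and

$$\delta_j:=C2^{-\varphi_e(j)}<\min(\varepsilon_j,\,b_j-a_j)\qquad(j\ge1).$$

Let $v$ be the relaxed value function for $s=(0,1/e)$. The section of $S$ at this parameter is $\{1\}$, so $v(0)=1$. Since $(2^{-\varphi_e(j)},1/e,a_j)\in S$, Lipschitz dependence gives $v(\delta_j)\le a_j+\delta_j<b_j$. However, $v$ omits the value $b_j$ on $[0,\delta_j]$. Being right continuous, it must have a left discontinuity in $(0,\delta_j]$.

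Since $\delta_j\to0$, there are infinitely many unstable levels. The passage to a polynomial cost in the proof of Theorem 3 preserves $v$. □

**Remark 2** If $\{-1,1\}$ is replaced by $[-1,1]$ in the proof of Theorem 3, the high states come from ordinary controls. Then $(P_0^s)$ has a solution and its value is $V(s)$, which may be noncomputable. The problem is still stable exactly when $V(s)=1$.

**Remark 3** For the usual two-sided state bounds, the construction shows that feasibility is undecidable. By Theorem 2(a) and Step 2 of Lemma 4, there is a control with $|u|\le1$ whose state satisfies $1-|\sigma|\le y\le1+|\sigma|$ in $B$ exactly when the section of $S$ at $s$ is nonempty. It suffices to take $S=(\{0\}\cup\{1/e:e\notin W_e\})\times\{0\}$. These bounds touch on $\Sigma$, and we make no claim about separated bounds.

## 6 NUMERICAL APPROXIMATION WITHOUT STABILITY

Theorem 1 provides convergent approximations of the relaxed value even at an unstable level. One may ask for a scheme that converges instead to $\inf(P_\delta)$, whether or not there is a gap. For continuous constraints we show that this is impossible, even for the Poisson equation.

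It is known that minimization can destroy Borel measurability; see Bertsekas and Shreve (1978). We use the following form of this fact. A tree is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. With the product topology on the space of trees, the set of trees having an infinite branch is not Borel; see Kechris (1995, Theorem 27.1).

**Theorem 4** *Let $n=2$ or $3$, $f(x,y,u)=u$ and $\mathcal K=\{-1,1\}$, so that all states satisfy $|y|\le1$. Let $\mathcal G$ be the open set of constraints $g\in C(\bar\Omega\times[-1,1])$ for which $\delta_0<0$. There is a smooth integrand $L(x,y)$ such that $g\mapsto\inf(P_0)$ is not a Borel function on $\mathcal G$. The set of $g\in\mathcal G$ without a relaxation gap at level zero is not Borel either.*

*Proof.* Consider the radial relaxed controls with mean 0 in $B$, mean 1 for $1/2<|x|<R$, and mean $-1$ for $R<|x|<1$. Their states are constant in $B$. As $R$ goes from $1/2$ to 1, this constant varies continuously from $-c$ to $c$, for some $c>0$. Thus for each $b\in[3c/4,c]$ there is a state $\bar y_b$ equal to $b$ in $B$, with $|\Delta\bar y_b|=1$ almost everywhere outside $B$.

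We next use coated spheres, as in Hashin and Shtrikman (1962). Split a ball into a concentric ball and a shell of equal volumes, and put sources 1 and $-1$ on them. The radial potential vanishes outside the ball, and its size is of the order of the squared radius. By Vitali's theorem, any ball $D$ can be filled up to a null set by arbitrarily small disjoint balls. Summing their potentials gives functions $\omega\in H_0^2(D)$ with $|\Delta\omega|=1$ almost everywhere in $D$ and arbitrarily small maximum norm.

The space $X=(\{1,2,\dots\}\cup\{\infty\})^{\mathbb N}$ is compact, metrizable and totally disconnected. Choose a topological embedding $\iota:X\to[3c/4,c]$. For finite $j$, the images of $\{\xi_i=j\}$ and of its complement are at a positive distance $d_{ij}$.

Let $D_1,D_2,\dots$ be disjoint balls filling $B$ up to a null set. Choose $\omega_{ij}\in H_0^2(D_i)$ as above, extended by zero, with

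$$\|\omega_{ij}\|_\infty\le\min(d_{ij}/3,\ 2^{-i-j}c/4),$$

and put $\omega_{i\infty}=0$. For $\xi\in X$ define the relaxed state

$$y_\xi=\bar y_{\iota(\xi)}+\sum_i\omega_{i\xi_i}.$$

The map $(x,\xi)\mapsto y_\xi(x)$ is continuous on $\bar B\times X$. For $x\in\bar B$ we have

$$y_\xi(x)\ge c/2,\qquad|y_\xi(x)-y_{\xi'}(x)|\ge\tfrac13|\iota(\xi)-\iota(\xi')|.$$

Hence the union of these graphs over $\bar B$ is homeomorphic to $\bar B\times X$. Moreover, $y_\xi$ agrees on $B$ with the state of an ordinary control if and only if all $\xi_i$ are finite.

For a tree $\mathcal T$, let $X_{\mathcal T}$ be the set of $\xi\in X$ all of whose initial segments not containing $\infty$ belong to $\mathcal T$. It is compact and nonempty. In $\bar\Omega\times[-1,1]$ define

$$Z_{\mathcal T}=\{|x|\ge1/2\}\cup\{y\le c/4\}\cup\{(x,y_\xi(x)):x\in\bar B,\ \xi\in X_{\mathcal T}\},$$

$$g_{\mathcal T}(x,y)=\operatorname{dist}\big((x,y),Z_{\mathcal T}\big)-(c/4-y)^+.$$

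Then $\{g_{\mathcal T}\le0\}=Z_{\mathcal T}$. The relaxed state $y=0$ shows that $g_{\mathcal T}\in\mathcal G$.

The map $\mathcal T\mapsto g_{\mathcal T}$ is continuous. Indeed, suppose that $\mathcal T$ and $\mathcal T'$ agree on all sequences whose length and entries are at most $j$. In $\xi\in X_{\mathcal T}$, replace by $\infty$ every entry whose value or index exceeds $j$. This gives a point of $X_{\mathcal T'}$ whose distance from $\xi$ tends to zero uniformly as $j\to\infty$. Thus $X_{\mathcal T}$ and $Z_{\mathcal T}$ depend continuously on $\mathcal T$ in the Hausdorff distance.

By connectedness of $B$, a state feasible for $g_{\mathcal T}$ at level zero either satisfies $y\le c/4$ throughout $B$, or equals some $y_\xi$ there, with $\xi\in X_{\mathcal T}$. Take $L=\theta(x)\beta(y)$ with smooth factors. Let $\theta$ have support in $B$ and integral 1, and let $\beta=1$ for $y\le c/4$ and $\beta=0$ for $y\ge c/2$. The two kinds of states then have costs 1 and 0, respectively.

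It follows that $\min(RP_0)=0$ for every tree, while

$$\inf(P_0)=\begin{cases}0&\text{if }\mathcal T\text{ has an infinite branch},\\1&\text{otherwise}.\end{cases}$$

Both assertions follow, because the preimage of a Borel set under a continuous map is Borel. □

The discrete optimal values in Casas (1996) are lower semicontinuous functions of $g$, and they remain so if the constraint level is shifted. They are therefore Borel. Pointwise limits of sequences of Borel functions are again Borel. By Theorem 4, no modification of the scheme that remains Borel in $g$ can converge to $\inf(P_0)$ for all $g\in\mathcal G$, even if several limits are taken in succession.

## REFERENCES

Adler, A. (1969) Some recursively unsolvable problems in analysis. *Proc. Amer. Math. Soc.*, **22**, 523–526.

Augier, N., Korda, M. and Rios-Zertuche, R. (2025a) Young measure relaxation gaps for controllable systems with smooth state constraints. arXiv:2503.13776.

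Augier, N., Korda, M. and Rios-Zertuche, R. (2025b) Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

Basu, S., Pollack, R. and Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

Bertsekas, D.P. and Shreve, S.E. (1978) *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

Casas, E. (1996) The relaxation theory applied to optimal control problems of semilinear elliptic equations, in *System Modelling and Optimization* (eds. J. Doležal and J. Fidler). Chapman & Hall, London.

Denef, J. and Lipshitz, L. (1989) Decision problems for differential equations. *J. Symbolic Logic*, **54**, 941–950.

Fusco, G. and Motta, M. (2021) Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints. arXiv:2102.01467.

Graça, D.S., Campagnolo, M.L. and Buescu, J. (2008) Computability with polynomial differential equations. *Adv. in Appl. Math.*, **40**, 330–349.

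Grisvard, P. (1985) *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston.

Hashin, Z. and Shtrikman, S. (1962) A variational approach to the theory of the effective magnetic permeability of multiphase materials. *J. Appl. Phys.*, **33**, 3125–3131.

Kechris, A.S. (1995) *Classical Descriptive Set Theory*. Springer, New York.

Korda, M. (2026) Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

Matiyasevich, Yu. (1993) *Hilbert's Tenth Problem*. MIT Press, Cambridge, MA.

Palladino, M. and Vinter, R.B. (2014) Minimizers that are not also relaxed minimizers. *SIAM J. Control Optim.*, **52**, 2164–2179.

Poonen, B. (2014) Undecidable problems: a sampler, in *Interpreting Gödel* (ed. J. Kennedy). Cambridge University Press, 211–241.

Richardson, D. (1968) Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, **33**, 514–520.

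Soare, R.I. (1987) *Recursively Enumerable Sets and Degrees*. Springer, Berlin.

Warga, J. (1972) *Optimal Control of Differential and Functional Equations*. Academic Press, New York.
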